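\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[text={6.5in,8.75in},centering]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newenvironment{pf}[1]{\par\medskip\noindent\textbf{#1:}}{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cor}{\mathrm{cor}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\td}{\mathrm{td}}
\newcommand{\tw}{\mathrm{tw}}

\title{Units of measurement, correlated errors and the number of PLS components in path analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structural equation modeling of a reflexive path diagram assumes that certain measurement errors are uncorrelated, while partial least squares (PLS) relies on the indicators having a small envelope. Only the second assumption depends on the units of the indicators. We ask how small the envelope can be made by choosing the units, and find that the answer is governed by the treedepth of the graph of correlated errors. For every error covariance matrix and almost every loading vector, there are units in which the envelope dimension is at most the treedepth. Conversely, every graph carries an open set of models in which, whatever the units, the number of components needed to recover even half of the signal grows as a power of the treedepth. The bounds on the dimension coincide for block diagonal errors, and they agree up to constant factors for bands, trees and grids.
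\end{abstract}

\section{Introduction}

The indicators in a path model seldom have natural units. One questionnaire item may be scored out of five and another out of a hundred, and the analyst may or may not standardize them. The association between the latent constructs does not depend on these choices, and neither do the assumptions of structural equation modeling (SEM). The assumptions of partial least squares (PLS) do.

Cook and Forzani (2020) traced the disagreement between the two methods to their premises; see also Cook and Forzani (2023). SEM posits zeros in the covariance matrix of the measurement errors. PLS posits \emph{invariants}, composites of the indicators that carry no information on the construct, so that the informative subspace, called the envelope, is small. They left open how these premises might be reconciled (Cook and Forzani, 2020, Section 6.1). In fixed units the zeros do nothing for PLS: with uncorrelated errors, distinct error variances and nonzero loadings, there are no invariants at all.

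In this article we let the units vary. Given the zeros of an SEM, how many PLS components are needed in the most favorable units? Let $G$ be the graph that joins two indicators when their errors may be correlated, and let $U(G)$ be the least number of components that suffices for almost all models with that graph. Our main result, Proposition~\ref{main}, includes the bounds
\[
c\,\td(G)^{1/11}\le U(G)\le \td(G),
\]
where $\td(G)$ is the treedepth of $G$ and $c>0$ is an absolute constant. A family of path diagrams therefore needs boundedly many components if and only if it has bounded treedepth. For the usual error patterns we obtain the exact order. For instance, suppose each of $p$ items has an error that may be correlated only with those of the two adjacent items. In given units, $p$ components are needed for almost all such models. In the best units, $1+\log_2p$ suffice, and half that many can be necessary.

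\subsection{Scaling in PLS and envelopes}

Helland (1990) showed that the number of population PLS components is the number of relevant eigenspaces, and Cook, Helland and Su (2013) identified it as an envelope dimension. The closest work to ours is that of Cook and Su (2013, 2016), who introduced scaled envelopes, in which the units are unknown parameters. With a univariate construct, a scaled envelope model of dimension one already has as many parameters as the unrestricted model. A parameter count thus suggests that one component should always do. We show that any number up to $p$ can be necessary on an open set.

Scaling uncorrelated errors to a common variance is classical in factor analysis (Rao, 1955), and it is the case $\td(G)=1$ of our upper bound. Dijkstra and Henseler (2015) and Rademaker, Schuberth and Dijkstra (2019) used zero error covariances to correct PLS for attenuation, which is a different purpose from ours. In numerical terms, we study the least number of conjugate gradient steps attainable with a diagonal preconditioner that may depend on the right-hand side. The usual criterion in that literature is instead the condition number (e.g.\ Qu et al., 2022).

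Our proofs borrow three ideas. Widely separated diagonal scales go back to Fisher and Fuller (1958). The order in which we enter the indicators is the nested dissection of George (1973). The contraction argument and the use of triangular grids follow Colin de Verdi\`ere (1998), who studied eigenvalue multiplicities.

\subsection{Outline}

Section~\ref{setup} states the model. In Section~\ref{units} we connect the choice of units with sign reversals in hierarchical regression, and we determine when invariants exist in some units. The upper bound is in Section~\ref{SEM}. The lower bounds and the main result are in Section~\ref{PLS}. Section~\ref{examples} gives examples and Section~\ref{questions} discusses consequences and limitations. Graph terminology and proofs are in the appendices.

\section{A reflexive path model}\label{setup}

The indicators $X\in\R^p$ and $Y\in\R^r$ reflect real constructs $\xi$ and $\eta$:
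\[
X=\mu_X+\beta\xi+\epsilon_{X|\xi},\qquad Y=\mu_Y+\beta_{Y|\eta}\eta+\epsilon_{Y|\eta}.
\]
Here $(\xi,\eta)$, $\epsilon_{X|\xi}$ and $\epsilon_{Y|\eta}$ are independent normal vectors with mean zero, and $\var(\xi)=\var(\eta)=1$. The two blocks can be rescaled separately, so we discuss only $X$. We assume that $\beta\ne0$ and that $\Psi=\var(\epsilon_{X|\xi})$ is positive definite, and we call $(\Psi,\beta)$ a \emph{model}.

A composite $c^TX$ has signal-to-noise ratio $h(c)=(\beta^Tc)^2/c^T\Psi c$, and its squared correlation with $\xi$ is $h(c)/\{1+h(c)\}$. The largest ratio, attained by $E(\xi\mid X)$, is
\[
H=\beta^T\Psi^{-1}\beta .
\]
Population PLS with $k$ components finds the best weights in $\mathcal K_k=\spn(\beta,\Psi\beta,\ldots,\Psi^{k-1}\beta)$ (Helland, 1990), and so attains
\[
H_k=\max_{0\ne c\in\mathcal K_k}h(c)=\max_{c\in\mathcal K_k}(2\beta^Tc-c^T\Psi c).
\]
The subspace $\mathcal K_k$ is unchanged when $\Psi$ is replaced by $\Sigma_X=\Psi+\beta\beta^T$. Since $\spn(\beta)=\spn(\Sigma_{XY})$ when $\Sigma_{XY}\ne0$, it is then identifiable even if $\Psi$ is not.

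The \emph{envelope} is $\mathcal K_p$, the smallest reducing subspace of $\Psi$ that contains $\beta$. Its dimension $u(\Psi,\beta)$ is the number of eigenspaces of $\Psi$ that are not orthogonal to $\beta$, and is the least $k$ with $H_k=H$. Composites whose weights are orthogonal to the envelope are the \emph{$\xi$-invariants}.

A change of units replaces $X$ by $\Lambda X$, where $\Lambda$ is diagonal with positive diagonal elements.

\begin{definition}
The unit-free envelope dimension is $u_*(\Psi,\beta)=\min_\Lambda u(\Lambda\Psi\Lambda,\Lambda\beta)$.
\end{definition}

\section{Units of measurement}\label{units}

We have $u(\Lambda\Psi\Lambda,\Lambda\beta)=1$ exactly when $\Lambda^2\beta$ is a positive multiple of $\Psi^{-1}\beta$. So $u_*=1$ if and only if each indicator's weight in $E(\xi\mid X)$ has the sign of its loading. To go further, define for $i\notin S\subseteq\{1,\ldots,p\}$ the \emph{partial loading}
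\[
\beta_{i|S}=\beta_i-\Psi_{iS}\Psi_{SS}^{-1}\beta_S ,\qquad \beta_{i|\emptyset}=\beta_i.
\]
This is the coefficient of $\xi$ in the regression of $X_i$ on $(\xi,X_S)$, so it has the sign of $\cor(X_i,\xi\mid X_S)$.

Suppose the indicators enter the regression of $\xi$ on $X$ in stages $S_1,\ldots,S_k$ that partition $\{1,\ldots,p\}$. Put $T_j=S_1\cup\cdots\cup S_j$ and $T_0=\emptyset$. We say there is \emph{no reversal} if
\begin{equation}\label{norev}
\beta_{i|T_{j-1}}\,\beta_{i|T_j\setminus\{i\}}>0\qquad\text{for all $j$ and all $i\in S_j$}.
\end{equation}
That is, an indicator receives the same sign whether it enters alone or with the rest of its stage.

\begin{prop}\label{stages}
If the indicators can be entered in $k$ stages with no reversal, then $u_*\le k$.
\end{prop}

For the existence of invariants there is a converse.

\begin{prop}\label{criterion}
Suppose no partial loading is zero. Then there are $\xi$-invariants in some units, $u_*<p$, if and only if there are a set $S$ and distinct $i,j\notin S$ such that
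\begin{equation}\label{pair}
\beta_{i|S}\,\beta_{i|S\cup\{j\}}>0\quad\text{and}\quad\beta_{j|S}\,\beta_{j|S\cup\{i\}}>0 .
\end{equation}
\end{prop}

Because (\ref{norev}) consists of strict inequalities, it persists under sampling error.

\begin{Cor}\label{mle}
Suppose (\ref{norev}) holds and $\Sigma_{XY}\neq0$. With probability tending to one as the sample size grows, the maximum likelihood fit of the rank one regression of $Y$ on $X$ satisfies $u_*\le k$. It is then also a maximum likelihood fit under that constraint.
\end{Cor}

\section{SEM}\label{SEM}

Let $G$ be a graph on $\{1,\ldots,p\}$. Let $\mathcal M(G)$ be the set of models with $\Psi_{ij}=0$ whenever $i\ne j$ are not adjacent in $G$. Standard SEM takes $G$ to have no edges, and the complete graph leaves $\Psi$ unrestricted.

\begin{definition}
$U(G)$ is the least $k$ such that $u_*(\Psi,\beta)\le k$ for Lebesgue almost every $(\Psi,\beta)\in\mathcal M(G)$.
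\end{definition}

An \emph{elimination forest} of $G$ is a rooted forest on the same vertices such that every edge of $G$ joins a vertex to one of its ancestors. The \emph{treedepth} $\td(G)$ is the least number of levels in such a forest. Entering the indicators one level at a time, from the bottom up, leaves no opportunity for a reversal.

\begin{prop}\label{upper}
Let $(\Psi,\beta)\in\mathcal M(G)$. Take an elimination forest with $\td(G)$ levels, and let $D_i$ be the set of proper descendants of $i$. If $\beta_{i|D_i}\ne0$ for all $i$, then $u_*(\Psi,\beta)\le\td(G)$. For each $\Psi$ this excludes only $p$ hyperplanes of loading vectors, and so $U(G)\le\td(G)$.
\end{prop}

\section{PLS}\label{PLS}

A lower bound must cover all units at once. In any units, an eigenvector corresponds to weights $v$ for which every term of $v^T\Psi v=\sum_iv_i(\Psi v)_i$ is nonnegative. This suggests the index
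\begin{equation}\label{gamma}
\gamma(\Psi,\beta)=\max_{v\ne0}\frac{(\beta^Tv)^2}{H\,A(v)},\qquad\text{where }A(v)=\sum_{i=1}^p|v_i(\Psi v)_i| .
\end{equation}
Since $A(v)\ge v^T\Psi v$, the index lies in $(0,1]$ and is continuous in $(\Psi,\beta)$. It does not depend on the length of $\beta$. Substituting $\Lambda v$ for $v$ shows that it does not depend on the units. It limits what each component can contribute.

\begin{prop}\label{index}
Every model has $u_*\ge1/\gamma$. Moreover, in any units and for every $k$, $H_k\le4k\gamma H$.
\end{prop}

Thus at least $1/(8\gamma)$ components are needed to recover half of $H$. Let
\[
L(G)=\sup\{1/\gamma(\Psi,\beta):(\Psi,\beta)\in\mathcal M(G)\}.
\]
By continuity, $1/\gamma$ exceeds any number below $L(G)$ on a nonempty open subset of $\mathcal M(G)$. Hence $L(G)\le U(G)$. We can now state the main result, in which $\tw(G)$ denotes treewidth.

\begin{prop}\label{main}
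There is an absolute constant $c>0$ such that, for every graph $G$,
\begin{equation}\label{bounds}
\max\left\{c\,\td(G)^{1/11},\ \frac{\td(G)}{10\{\tw(G)+1\}}\right\}\le L(G)\le U(G)\le\td(G).
\end{equation}
Further:
\begin{enumerate}
\item[(a)] (Blocks.) If $G$ is a disjoint union of complete graphs, the largest of size $b$, then $L(G)=U(G)=b$.
\item[(b)] (Adjacent items.) If $G$ is a path on $p$ vertices, then
\[1+\tfrac12\lfloor\log_2p\rfloor\le L(G)\le U(G)\le1+\lfloor\log_2p\rfloor .\]
\item[(c)] (Bands.) If $G$ joins $i$ and $j$ when $0<|i-j|\le b$, where $1\le b<p$, then
\[\tfrac14\,b\log_2(2p/b)\le L(G)\le U(G)\le b\log_2(4p/b).\]
\item[(d)] (Grids.) If $G$ is the $m\times m$ grid, then $\lfloor m/2\rfloor\le L(G)\le U(G)\le4m$.
\end{enumerate}
\end{prop}

\begin{Cor}\label{precision}
Proposition~\ref{main} also holds when $G$ specifies the zeros of $\Psi^{-1}$ instead of those of $\Psi$.
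\end{Cor}

Part (c) therefore applies to both moving average and autoregressive errors of order $b$, with coefficients that may vary from item to item.

\section{Examples}\label{examples}

For a small instance of Proposition~\ref{upper}, take
\[
\Psi=\begin{pmatrix}2&1&0\\1&2&1\\0&1&2\end{pmatrix},\qquad\beta=\begin{pmatrix}1\\1\\2\end{pmatrix}.
\]
None of the eigenvectors $(1,0,-1)^T$ and $(1,\pm\sqrt2,1)^T$ is orthogonal to $\beta$, so $u=3$. But $x=(1,1,-1)^T$ satisfies $\beta^Tx=0$ and $\Psi x=\diag(3,2,1)x$. In the units $\Lambda=\diag(3,2,1)^{-1/2}$, the composite $X_1+X_2-X_3$ is therefore a $\xi$-invariant. Since $\Psi^{-1}\beta=(3,-2,5)^T/4$ has a negative element, $u_*\neq1$. Hence $u_*=2=\td(G)$.

Some loadings must be excluded in Proposition~\ref{upper}. If $\Psi$ is tridiagonal with no zero next to the diagonal and $\beta=(1,0,\ldots,0)^T$, then in all units $\mathcal K_k$ is spanned by the first $k$ coordinate vectors. So $u_*=p$.

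Without zeros, arbitrarily weak error correlations can rule out invariants in all units. Let $\Psi_{ij}=t^{(i-j)^2}$ and $\beta_i=t^{i^2}$, where $0<t<1$. All minors of $(t^{(i-j)^2})_{0\le i,j\le p}$ are positive (Karlin, 1968). Now $\beta_{j|S}\det\Psi_{SS}$ is the minor with rows $S\cup\{j\}$ and columns $S\cup\{0\}$, multiplied by $(-1)^{\#\{l\in S:\,l<j\}}$. Adding any $i<j$ to $S$ reverses this sign, so (\ref{pair}) never holds. By Proposition~\ref{criterion}, $u_*=p$ for this model and for all nearby ones.

\section{Questions about PLS and SEM}\label{questions}

\paragraph{Are the two premises in conflict?} Once the units are free, the premise of SEM almost always implies that of PLS. Cook and Forzani (2020, Proposition 4.1) showed that one known zero in each block, between indicators with nonzero loadings, identifies $|\cor(\xi,\eta)|$. A graph with a missing edge has treedepth at most $p-1$. So the same zero yields an invariant in suitable units, for almost all loadings.

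\paragraph{Can a few components give nearly the right correlation?} Not in general. Let $c^TX$ be the $k$-component PLS composite in any units. The correlation of a composite of $X$ with $E(\eta\mid Y)$ is proportional to its correlation with $\xi$, so Proposition~\ref{index} gives
\[
\cor^2\{c^TX,E(\eta\mid Y)\}\le4k\gamma(1+H)\,\cor^2\{E(\xi\mid X),E(\eta\mid Y)\}.
\]
We can fix $H$ without changing $\gamma$. For fixed $k$ and $H$, the factor $4k\gamma(1+H)$ can thus be made arbitrarily small in any family of graphs with unbounded treedepth.

\paragraph{Do estimated units bring efficiency?} By Corollary~\ref{mle}, imposing only the dimension given by Proposition~\ref{upper} eventually reproduces the reduced rank estimator. This agrees with the parameter count for scaled envelopes. A gain requires further information, such as the units or the zeros themselves.

\paragraph{What is not settled?} Our bounds are population statements. The units constructed for the upper bound can be very disparate, and the error correlation matrices constructed for the lower bounds are nearly singular. For general graphs of large treewidth a polynomial gap remains in (\ref{bounds}), and we do not know whether $U(G)$ is always of the order of $\td(G)$.

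\appendix
\section{Graphs}\label{graphs}

A \emph{minor} of $G$ is obtained by deleting vertices, deleting edges and contracting edges. For any set $S$ of vertices, $\td(G)$ is at most $|S|$ plus the largest treedepth of a component of $G-S$. A tree on $m$ vertices has a \emph{centroid}, a vertex whose removal leaves components of size at most $m/2$. Its treedepth is therefore at most $1+\lfloor\log_2m\rfloor$.

Forests have treewidth at most one. We use treewidth only through two published results.
\begin{enumerate}
\item[(G1)] Every graph $G$ contains, as a subgraph, a tree with maximum degree at most three and treedepth at least $c_0\td(G)/\{\tw(G)+1\}$, where $c_0=\log_3\{(1+\sqrt5)/2\}>0.4$ (Czerwi\'nski, Nadara and Pilipczuk, 2021, Theorem 1.4).
\item[(G2)] There are constants $c_1,c_2$ such that, for $m\ge2$, every graph with treewidth at least $c_1m^9\log^{c_2}m$ has the $m\times m$ grid as a minor (Chuzhoy and Tan, 2021, Theorem 1.1).
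\end{enumerate}

\section{Proofs and supporting results}

\begin{pf}{Proof of Proposition~\ref{stages}}
Let $\sigma(i)$ be the stage containing $i$. For a real parameter $t$, consider the following $kp+p$ equations in the unknowns $v_1,\ldots,v_k,d\in\R^p$:
\begin{align*}
(\Psi v_j)_i&=t^{\,j-\sigma(i)}d_i(v_j)_i&&\text{if }\sigma(i)\le j,\\
t^{\,\sigma(i)-j}(\Psi v_j)_i&=d_i(v_j)_i&&\text{if }\sigma(i)>j,\\
v_1+\cdots+v_k&=\Psi^{-1}\beta .
\end{align*}
We first solve them at $t=0$, with $t^0=1$. Let $V_j$ consist of the vectors $v$ supported on $T_j$ for which $\Psi v$ vanishes on $T_{j-1}$. These subspaces are mutually orthogonal in the $\Psi$ inner product. Let $w_j$ be $\Psi_{T_jT_j}^{-1}\beta_{T_j}$ padded with zeros, let $w_0=0$, and put $v_j=w_j-w_{j-1}$. Then $v_j\in V_j$ and $\sum_jv_j=\Psi^{-1}\beta$. For $i\in S_j$ we have $(\Psi v_j)_i=\beta_{i|T_{j-1}}$, while $(v_j)_i$ is a positive multiple of $\beta_{i|T_j\setminus\{i\}}$. So $d_i=(\Psi v_j)_i/(v_j)_i$ is positive by (\ref{norev}), and this completes a solution.

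Let $(\dot v_1,\ldots,\dot v_k,\dot d)$ be a null vector of the Jacobian with respect to the unknowns at this solution. The equations with $\sigma(i)\ne j$ give $\dot v_j\in V_j$. Since $\sum_j\dot v_j=0$, orthogonality gives $\dot v_j=0$ for every $j$. The equations with $\sigma(i)=j$ then give $\dot d_i(v_j)_i=0$, so $\dot d=0$.

By the implicit function theorem there is a solution with all $d_i>0$ for some $t>0$. Put $\Lambda^{-2}=\diag(d_it^{-\sigma(i)})$. Then $\Psi v_j=t^j\Lambda^{-2}v_j$, so $\Lambda^{-1}v_j$ lies in an eigenspace of $\Lambda\Psi\Lambda$. As $\Lambda\beta=\sum_jt^j\Lambda^{-1}v_j$, the envelope in these units has dimension at most $k$.
\end{pf}

\begin{pf}{Proof of Proposition~\ref{criterion}}
If (\ref{pair}) holds, enter the members of $S$ singly, then $i$ and $j$ together, and then the rest singly. Proposition~\ref{stages} gives $u_*\le p-1$.

Conversely, if $u_*<p$, some $\Lambda\Psi\Lambda$ has an eigenvector $e$ orthogonal to $\Lambda\beta$. Then $x=\Lambda e$ satisfies
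\begin{equation}\label{cone}
x\ne0,\qquad\beta^Tx=0,\qquad x_i(\Psi x)_i\ge0\ \text{ for all }i.
\end{equation}
This is impossible for $p=1$. We show by induction on $p\ge2$ that it implies (\ref{pair}). For $p=2$ we may take $x=(\beta_2,-\beta_1)^T$. The two products in (\ref{cone}) are then $\Psi_{11}\beta_2\beta_{2|\{1\}}$ and $\Psi_{22}\beta_1\beta_{1|\{2\}}$, and they are nonzero by assumption.

For $p\ge3$, choose signs $s_i$ such that $x$ lies in the closed cone
\[
\{z:\beta^Tz=0,\ s_iz_i\ge0,\ s_i(\Psi z)_i\ge0\text{ for all }i\}.
\]
The cone does not contain $-x$, and the unit sphere of $\beta^\perp$ is connected. So the cone contains a unit vector at which one of its inequalities is an equality, and we take that vector as $x$. Write $x_{-l}$ for $x$ with element $l$ removed.

If $x_l=0$, then $x_{-l}$ satisfies (\ref{cone}) for the model with indicator $l$ deleted. If $(\Psi x)_l=0$, then $x_l=-\Psi_{ll}^{-1}\Psi_{l,-l}x_{-l}$. In that case $x_{-l}$ satisfies (\ref{cone}) for the Schur complement of $\Psi_{ll}$, with loadings $\beta_{i|\{l\}}$. The partial loadings of the smaller model are $\beta_{i|S}$ in the first case and $\beta_{i|S\cup\{l\}}$ in the second, so the induction hypothesis gives (\ref{pair}).
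\end{pf}

\begin{pf}{Proof of Corollary~\ref{mle}}
The fitted $\hat\Sigma_X$ and the rank one $\hat\Sigma_{XY}$ are consistent. Let $\hat\beta$ be the projection of $\beta$ onto $\spn(\hat\Sigma_{XY})$, and let $\hat\Psi=\hat\Sigma_X-\hat\beta\hat\beta^T$. Then $(\hat\Psi,\hat\beta)\to(\Psi,\beta)$ in probability, so with probability tending to one it is a model satisfying (\ref{norev}). In all units its envelope is that of the fitted distribution, and Proposition~\ref{stages} applies.
\end{pf}

\begin{pf}{Proof of Proposition~\ref{upper}}
Let $S_1,\ldots,S_k$ be the levels of the forest, starting with the deepest and ending with the roots. Then $T_j$ is the disjoint union of the sets $D_i\cup\{i\}$, $i\in S_j$, and no edge of $G$ joins two of these sets. So $\Psi_{T_jT_j}$ is block diagonal, and both factors in (\ref{norev}) equal $\beta_{i|D_i}$. Proposition~\ref{stages} gives the bound. Finally, $\beta_{i|D_i}$ is linear in $\beta$, with coefficient one on $\beta_i$.
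\end{pf}

\begin{pf}{Proof of Proposition~\ref{index}}
Since $\gamma$ and $H$ are free of units, we may take $\Lambda=I$. Let $P_\lambda$ be the projection onto the eigenspace of $\Psi$ with eigenvalue $\lambda$. Put $\pi_\lambda=\|P_\lambda\beta\|^2/(\lambda H)$, so that $\sum_\lambda\pi_\lambda=1$. Taking $v=P_\lambda\beta$ in (\ref{gamma}) shows that each nonzero $\pi_\lambda$ is at most $\gamma$. Hence $u\ge1/\gamma$.

For $z>0$, let $f(z)=\sum_{\lambda z<2}\lambda z\pi_\lambda$ and $v=z\sum_{\lambda z<2}P_\lambda\beta$. Then $\beta^Tv=Hf(z)$ and
\[
A(v)\le\|v\|\,\|\Psi v\|\le(2/z)\|v\|^2=2Hf(z).
\]
By (\ref{gamma}), $f(z)\le2\gamma$. Set $f(0)=0$.

Any $c\in\mathcal K_k$ is $q(\Psi)\beta$ for a polynomial $q$ of degree less than $k$. Write $1-\lambda q(\lambda)=\prod_{j=1}^k(1-\lambda z_j)$, where the $z_j$ are complex and may be zero. We have $|1-\lambda z_j|^2\ge(1-\lambda|z_j|)^2$. Also, $1-\prod_ja_j\le\sum_j(1-a_j)_+$ whenever all $a_j\ge0$. Therefore
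\begin{align*}
2\beta^Tc-c^T\Psi c&=H\sum_\lambda\pi_\lambda\left[1-\{1-\lambda q(\lambda)\}^2\right]\\
&\le H\sum_{j}\sum_\lambda\pi_\lambda\left\{1-(1-\lambda|z_j|)^2\right\}_+\le2H\sum_jf(|z_j|)\le4k\gamma H .
\end{align*}
\end{pf}

It remains to construct models with small $\gamma$. The first lemma lets us do so on a minor.

\begin{lemma}\label{minor}
If $G'$ is a minor of $G$, then $L(G')\le L(G)$.
\end{lemma}

\begin{pf}{Proof}
Let $(\Psi',\beta')\in\mathcal M(G')$, with associated $A'$, $H'$ and $\gamma'$. If $G'$ arises by deleting an edge, this model already lies in $\mathcal M(G)$. If it arises by deleting a vertex, restore that indicator with loading zero and an independent error. This leaves $\gamma$ unchanged.

Suppose $G'$ arises by contracting the edge $ij$. Let $J:\R^{p-1}\to\R^p$ copy the coordinate of the merged vertex to both $i$ and $j$, and let $\delta^Tv=v_i-v_j$. Choose $\beta$ with $J^T\beta=\beta'$. Choose a symmetric $R$ with the zeros required by $G$ and with $J^TRJ=\Psi'$. This is possible because every edge of $G'$ comes from an edge of $G$. Since $R$ is positive definite on $\delta^\perp=\spn(J)$, the matrix $\Psi_K=R+K\delta\delta^T$ is positive definite for large $K$. So $(\Psi_K,\beta)\in\mathcal M(G)$, and restricting the weights to $\spn(J)$ shows that $H\ge H'$.

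Let $K\to\infty$, and let $v$ attain (\ref{gamma}) with $A(v)=1$. Since $v^T\Psi_Kv\le1$, the vectors $v$ are bounded and $\delta^Tv\to0$. Along a subsequence, $v\to Jv'$. With $y=\Psi_Kv$ we have $J^Ty=J^TRv\to\Psi'v'$. Also,
\[
\min(|v_i|,|v_j|)\,|y_i+y_j|\le|v_iy_i|+|v_jy_j| .
\]
It follows that $A'(v')\le1$. Thus $(\beta^Tv)^2\to(\beta'^Tv')^2\le\gamma'H'$, and $\liminf_K\gamma(\Psi_K,\beta)\le\gamma'$.
\end{pf}

Our models spread the signal over widely separated scales. The next lemma restricts which scales can be used together by a vector with $A(v)\le1$.

\begin{lemma}\label{separate}
Fix a basis $\ell_1,\ldots,\ell_p$ of $\R^p$ and an index $a$. Let $v$ and $y=\sum_e\zeta_e\ell_e$ run through sequences with $\sum_i|v_iy_i|\le1$. Suppose that $\ell_e^Tv$ is bounded for $e>a$, that $\zeta_e$ is bounded for $e\le a$, and that $|\ell_a^Tv|\to\infty$. Then there is a vector $x$ such that
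\begin{enumerate}
\item[(i)] $\ell_a^Tx\ne0$, and $\ell_e^Tx=0$ for all $e>a$;
\item[(ii)] whenever $|\zeta_{a'}|\to\infty$, some $z\in\spn(\ell_e:e>a)$ has a nonzero coefficient on $\ell_{a'}$ and has support disjoint from that of $x$.
\end{enumerate}
\end{lemma}

\begin{pf}{Proof}
Pass to a subsequence on which $F=\{i:|v_i|\le1\}$ is constant. Then $|y_i|\le1$ for $i\notin F$. If finitely many linear functionals are bounded along a sequence, the sequence stays within a bounded distance of their common null space. So $v$ stays within a bounded distance of
\[
\{x:x_F=0,\ \ell_e^Tx=0\text{ for }e>a\}.
\]
Since $|\ell_a^Tv|\to\infty$, this subspace contains an $x$ satisfying (i). Likewise, $y$ stays within a bounded distance of the subspace of $\spn(\ell_e:e>a)$ consisting of vectors supported on $F$. This gives (ii).
\end{pf}

For a subspace $V$ and a set $F$ of coordinates, let $V^F=\{x\in V:x_F=0\}$. Call a subspace $W\subseteq V$ \emph{transversal} in $V$ if, for every $F$, either $W\cap V^F=\{0\}$ or $W+V^F=V$. There are finitely many $F$, so almost every subspace of $V$ of a given dimension is transversal. If $W$ is transversal in $V$, then
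\begin{equation}\label{trans}
0\ne x\in W,\quad z\perp W,\quad\text{$x$ and $z$ have disjoint supports}\quad\Longrightarrow\quad z\perp V .
\end{equation}
To see this, let $F$ be the support of $z$. Then $x\in W\cap V^F$, so $V=W+V^F$, and $z$ is orthogonal to both summands.

Let $T$ be a tree. Form $T[k]$ by replacing each vertex with a \emph{block} of $k$ mutually adjacent vertices, and joining two blocks completely when they are adjacent in $T$. A \emph{splitting} of $T$ cuts an edge of $T$, then an edge of each resulting piece, and so on until only single vertices remain. We write $B_1$ and $B_2$ for the two parts of a piece $B$, and $|B|$ for its number of vertices in $T$.

\begin{lemma}\label{tree}
Take a splitting of a tree $T$ on $m$ vertices. Let $\omega$ be the sum of $\min(|B_1|,|B_2|)$ over all pieces that are cut. Then $L(T[k])\ge k(1+\omega/m)$.
\end{lemma}

\begin{pf}{Proof}
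\emph{A basis.} Let $\R^B$ be the coordinate space of the blocks in $B$. Working upward from the single vertices, we define $k$-dimensional subspaces $N_B\subseteq\R^B$ on which any $k$ coordinates are linearly independent. Such a subspace is transversal in $\R^B$. For a single vertex, take $N_B=\R^B$.

For a piece $B$ that is cut, let $V_B=N_{B_1}\oplus N_{B_2}$. The $2k$ coordinates in the two blocks at the ends of the cut edge form a coordinate system on $V_B$. Hence every linear functional on $V_B$ is represented by a vector supported on those blocks. Choose an ordered \emph{group} of $k$ such vectors, and let $N_B$ be the subspace of $V_B$ orthogonal to them. Almost every choice has the following properties, and we fix one that does:
\begin{itemize}
\item The $k$ functionals are linearly independent on $V_B$.
\item The subspace of $V_B$ orthogonal to any final segment of the group is transversal in $V_B$.
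\item Any $k$ coordinates are linearly independent on $N_B$. This is generic because they are independent on $V_B$.
\end{itemize}
Finally, choose a \emph{top group} of $k$ vectors supported on one block, having the first two properties with $N_T$ in place of $V_B$.

No nonzero vector is orthogonal to all $km$ chosen vectors, so they form a basis. Number them $\ell_1,\ldots,\ell_{km}$ group by group, starting with the top group and placing the group of each piece before those of its subpieces.

\emph{The model.} Let $\theta_e^2=m$ in the top group, and $\theta_e^2=\min(|B_1|,|B_2|)$ in the group of $B$. Put
\[
\Psi=\sum_eK^e\ell_e\ell_e^T,\qquad\beta=\sum_e\theta_eK^{e/2}\ell_e,\qquad g_e=K^{e/2}\ell_e^Tv .
\]
Each $\ell_e$ is supported on mutually adjacent vertices, so this model lies in $\mathcal M(T[k])$. We have $v^T\Psi v=\|g\|^2$, $\beta^Tv=\theta^Tg$ and $\Psi v=\sum_eK^{e/2}g_e\ell_e$. In particular, $H=\|\theta\|^2=k(m+\omega)$.

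Let $K\to\infty$, and let $v$ attain (\ref{gamma}) with $A(v)=1$. Along a subsequence $g\to g^*$, where $\|g^*\|\le1$. Call $e$ \emph{active} if $g_e^*\ne0$.

\emph{Active indices.} Let $a$ be an active index in the group of $B$. With $s=K^{a/2+1/4}$, Lemma~\ref{separate} applies to $sv$ and $\Psi v/s$. It provides one vector $x$, and a vector $z$ for each active $a'>a$. Subscripts will denote restrictions to pieces.

Each $\ell_e$ with $e>a$ is a later member of the group of $B$, belongs to a proper subpiece of $B$, or vanishes on $B$. Let $W$ be the subspace of $V_B$ orthogonal to the later members of the group. Then $0\ne x_B\in W$ and $z_B\perp W$, so (\ref{trans}) gives $z_B\perp V_B$. The vectors belonging to proper subpieces are orthogonal to $V_B$, and the group of $B$ is independent on $V_B$. So $z$ has zero coefficients on that group. It follows that the group has at most one active index.

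Next choose $B'\in\{B_1,B_2\}$ with $x_{B'}\ne0$. This choice does not depend on $a'$. By what we just showed, $z_{B'}$ is the part of the expansion of $z$ that belongs to $B'$ and its subpieces. So $z_{B'}\perp N_{B'}$, while $x_{B'}\in N_{B'}$. Now (\ref{trans}) with $V=\R^{B'}$ gives $z_{B'}=0$. Hence no index belonging to $B'$ or its subpieces is active.

The same two steps, with $N_T$ in place of $V_B$ and with $B'=T$, show that an active index in the top group is the only active index.

\emph{The bound.} We claim that the sum of $\theta_e^2$ over active indices belonging to $B$ and its subpieces is at most $|B|$. For a single vertex the sum is empty. If the group of $B$ has no active index, add the bounds for $B_1$ and $B_2$. Otherwise one part contributes nothing, and the sum is at most $\min(|B_1|,|B_2|)+\max(|B_1|,|B_2|)=|B|$.

Whether or not the top group has an active index, the sum over all active indices is thus at most $m$. By the Cauchy--Schwarz inequality $(\theta^Tg^*)^2\le m$, and so $\liminf_K\gamma\le m/\{k(m+\omega)\}$.
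\end{pf}

\begin{lemma}\label{grid}
If $G$ is the $2k\times2k$ grid, then $L(G)\ge k$.
\end{lemma}

\begin{pf}{Proof}
Let $G'$ have vertices $(i,j)$, where $i,j\ge0$ and $i+j\le k-1$. Its edges are those of the triangles $\{(i,j),(i+1,j),(i,j+1)\}$ with $i+j\le k-2$. Contracting the grid edge between $(2i+j,j)$ and $(2i+j+1,j)$ to the vertex $(i,j)$ shows that $G'$ is a minor of $G$. By Lemma~\ref{minor} it suffices to prove $L(G')\ge k$.

Define a positive semidefinite $Q$, having the zeros required by $G'$, by
\[
v^TQv=\sum_{i+j\le k-2}(v_{i,j}-v_{i+1,j}-v_{i,j+1})^2 .
\]
A null vector is freely determined by its elements with $i+j=k-1$, so the null space $V$ has dimension $k$. For every real $\alpha$ it contains the vector $v(\alpha)$ with elements $\alpha^i(1-\alpha)^j$. If $R=\diag(r_{ij})$, then
\[
v(\alpha)^TRv(\alpha')=\sum_{i,j}r_{ij}(\alpha\alpha')^i\{(1-\alpha)(1-\alpha')\}^j .
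\]
The pairs $(\alpha\alpha',(1-\alpha)(1-\alpha'))$ cover an open set, so this vanishes identically only when $R=0$. The diagonal matrices and the symmetric bilinear forms on $V$ both have dimension $k(k+1)/2$. Hence every such form is the restriction of a diagonal matrix.

Choose an orthonormal basis $\ell_1,\ldots,\ell_k$ of $V$ such that each $\spn(\ell_1,\ldots,\ell_a)$ is transversal in $V$, and extend it to an orthonormal basis of the whole space. For $e\le k$, choose a diagonal $R_e$ that agrees with $\ell_e\ell_e^T$ as a form on $V$. Let $\lambda_e=t^{3k-e}$ with $t\downarrow0$, so that $\lambda_e/\lambda_{e+1}\to0$ and $\lambda_k/\lambda_1^{1/2}\to0$. Put
\[
\Psi=Q+\sum_{e\le k}\lambda_eR_e,\qquad\beta=\sum_{e\le k}\lambda_e^{1/2}\ell_e .
\]
Write $v=\sum_{e\le k}g_e\lambda_e^{-1/2}\ell_e+v_\perp$ with $v_\perp\perp V$. Then $\beta^Tv=\sum_eg_e$ and, uniformly in $v$,
\begin{align*}
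v^T\Psi v&=\|g\|^2+v_\perp^TQv_\perp+O\bigl(\lambda_k\lambda_1^{-1/2}\|g\|\|v_\perp\|+\lambda_k\|v_\perp\|^2\bigr)\\
&=\{1+o(1)\}(\|g\|^2+v_\perp^TQv_\perp).
\end{align*}
So $(\Psi,\beta)\in\mathcal M(G')$ for small $t$. Taking all $g_e=1$ and $v_\perp=0$ shows that $H\ge k$.

Let $v$ attain (\ref{gamma}) with $A(v)=1$. Then $v_\perp$ is bounded and, along a subsequence, $g\to g^*$ with $\|g^*\|\le1$. For $e\le k$,
\[
\ell_e^T\Psi v=\lambda_e^{1/2}g_e+O(\lambda_k)=\lambda_e^{1/2}\{g_e^*+o(1)\}.
\]
Suppose $g_a^*g_{a'}^*\ne0$ for some $a<a'$. With $s=(\lambda_a\lambda_{a+1})^{1/4}$, Lemma~\ref{separate} applies to $sv$ and $\Psi v/s$. For $W=\spn(\ell_1,\ldots,\ell_a)$ it gives a nonzero $x\in W$ and a vector $z\perp W$, with disjoint supports and with $\ell_{a'}^Tz\ne0$. This contradicts (\ref{trans}). So $g^*$ has at most one nonzero element, $(\sum_eg_e^*)^2\le1$, and $\liminf_t\gamma\le1/k$.
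\end{pf}

\begin{pf}{Proof of Proposition~\ref{main}}
We have already shown that $L(G)\le U(G)\le\td(G)$. We use Lemma~\ref{minor} throughout.

(a) Here $\td(G)=b$. Lemma~\ref{tree} with $m=1$ and $k=b$ gives $L(G)\ge b$.

(b) Repeatedly halving a path on $m=2^h$ vertices gives $\omega=hm/2$. Apply Lemma~\ref{tree} with $k=1$ and $h=\lfloor\log_2p\rfloor$. The bound on treedepth is in Appendix~\ref{graphs}.

(c) Let $k=\lceil b/2\rceil$ and $h=\lfloor\log_2(p/k)\rfloor$. Since $2k-1\le b$, the graph contains $T[k]$ for a path $T$ on $2^h$ vertices. So $L(G)\ge k(1+h/2)\ge\frac14b\log_2(2p/b)$. The graph is also a subgraph of $T'[b]$ for a path $T'$ on $\lceil p/b\rceil\le2p/b$ vertices. So $\td(G)\le b\,\td(T')\le b\log_2(4p/b)$.

(d) Lemma~\ref{grid} gives the lower bound. Removing a middle row and a middle column leaves grids with sides at most $m/2$, so $\td(G)\le4m$ by induction.

For (\ref{bounds}), consider a tree with $m\ge2$ vertices and maximum degree at most three. Cut the edge from a centroid to its largest branch. The smaller part then has $m_1\ge\lceil(m-1)/3\rceil\ge m/4$ vertices. With $m_2=m-m_1$,
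\[
m\log_2m-m_1\log_2m_1-m_2\log_2m_2\le m\le4m_1 .
\]
By induction there is a splitting with $\omega\ge\frac14m\log_2m$, and this also holds for $m=1$. Applying Lemma~\ref{tree} with $k=1$ to the tree $T$ supplied by (G1),
\[
L(G)\ge1+\tfrac14\log_2m\ge\tfrac14\td(T)\ge\frac{\td(G)}{10\{\tw(G)+1\}} .
\]
Finally, Lemma~\ref{grid} shows that $G$ has no grid minor of side $2\lfloor L(G)\rfloor+2$, a number that is at most $4L(G)$. By (G2), $\tw(G)+1\le C\,L(G)^{10}$ for an absolute constant $C$. The last display then gives $\td(G)\le10C\,L(G)^{11}$.
\end{pf}

\begin{pf}{Proof of Corollary~\ref{precision}}
Consider the map $(\Psi,\beta)\mapsto(\Psi^{-1},\Psi^{-1}\beta)$. The envelope of the first model in units $\Lambda$ equals that of the second in units $\Lambda^{-1}$, so the map preserves $u_*$. It also preserves $H$, and substituting $\Psi v$ for $v$ in (\ref{gamma}) shows that it preserves $\gamma$. For fixed $\Psi$ it acts on the loadings by an invertible linear map, which preserves null sets.
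\end{pf}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Chuzhoy, J. and Z. Tan (2021). Towards tight(er) bounds for the excluded grid theorem. \emph{Journal of Combinatorial Theory B 146}, 219--265. arXiv:1901.07944.
\item Colin de Verdi\`ere, Y. (1998). Multiplicities of eigenvalues and tree-width of graphs. \emph{Journal of Combinatorial Theory B 74}, 121--146.
\item Cook, R. D. and L. Forzani (2020). Fundamentals of path analysis in the social sciences. arXiv:2011.06436.
\item Cook, R. D. and L. Forzani (2023). On the role of partial least squares in path analysis for the social sciences. \emph{Journal of Business Research 167}, 114132.
\item Cook, R. D., I. S. Helland, and Z. Su (2013). Envelopes and partial least squares regression. \emph{Journal of the Royal Statistical Society B 75}, 851--877.
\item Cook, R. D. and Z. Su (2013). Scaled envelopes: scale-invariant and efficient estimation in multivariate linear regression. \emph{Biometrika 100}, 939--954.
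\item Cook, R. D. and Z. Su (2016). Scaled predictor envelopes and partial least-squares regression. \emph{Technometrics 58}, 155--165.
\item Czerwi\'nski, W., W. Nadara, and M. Pilipczuk (2021). Improved bounds for the excluded-minor approximation of treedepth. \emph{SIAM Journal on Discrete Mathematics 35}, 934--947. arXiv:1904.13077.
\item Dijkstra, T. K. and J. Henseler (2015). Consistent partial least squares path modeling. \emph{MIS Quarterly 39}, 297--316.
\item Fisher, M. E. and A. T. Fuller (1958). On the stabilization of matrices and the convergence of linear iterative processes. \emph{Proceedings of the Cambridge Philosophical Society 54}, 417--425.
\item George, A. (1973). Nested dissection of a regular finite element mesh. \emph{SIAM Journal on Numerical Analysis 10}, 345--363.
\item Helland, I. S. (1990). Partial least squares regression and statistical models. \emph{Scandinavian Journal of Statistics 17}, 97--114.
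\item Karlin, S. (1968). \emph{Total Positivity}, Volume I. Stanford University Press.
\item Qu, Z., W. Gao, O. Hinder, Y. Ye, and Z. Zhou (2022). Optimal diagonal preconditioning. arXiv:2209.00809.
\item Rademaker, M. E., F. Schuberth, and T. K. Dijkstra (2019). Measurement error correlation within blocks of indicators in consistent partial least squares. \emph{Internet Research 29}, 448--463.
\item Rao, C. R. (1955). Estimation and tests of significance in factor analysis. \emph{Psychometrika 20}, 93--111.
\end{list}

\end{document}
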